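# On the Exact Rate of Estimation of the Odds-Ratio and Its Analogues for Rough Bernoulli Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bernoulli regression functions are observed on a common grid of mesh $1/n$ in $[0,1]^d$, with $r$ trials of each at every point. Their contrast on the scale of an analytic link has Hölder smoothness $\gamma$, and the baseline has smoothness $\beta$. For $r=1$ we find the order of the minimax uniform risk for every such link. The log odds-ratio is the only contrast whose rate does not depend on $\beta$; every other one incurs the additional term $n^{-3\beta}$. For general $r$ we prove a lower bound with $r+1$ terms and attain it for contrasts in a fixed neighbourhood of zero, under explicit determinant conditions. These conditions hold for the odds-ratio estimated from pooled specimens, for all but finitely many pool sizes. For probit contrasts near zero, with baseline values avoiding a discrete set, the classical rate is attainable if and only if $(4r-1)\beta\ge d\gamma/(2\gamma+d)$.

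**Key words:** Bernoulli regression function, odds-ratio, link function, minimax lower bound, uniform convergence.

---

Two groups are compared by binary trials whose success probabilities $p_1(x)$ and $p_2(x)$ depend on a covariate $x\in[0,1]^d$. The design consists of the $n^d$ points $t$ with coordinates of the form $(2i-1)/(2n)$, $1\le i\le n$. At each point, $r$ trials are made in each group, and all trials are independent. Write $Y(t)=(Y^{(1)}(t),Y^{(2)}(t))$ for the numbers of successes. By a *link* we mean a known real-analytic distribution function $F$ with $F'>0$ on $\mathbb R$. The function to be estimated is the contrast
$$\eta(x)=F^{-1}(p_1(x))-F^{-1}(p_2(x)).$$
For the logistic link, $e^{\eta}=p_1(1-p_2)/[(1-p_1)p_2]$ is the odds-ratio.

For $d=r=1$, a ratio of kernel estimates is shown in [1] to be uniformly consistent for the odds-ratio when $p_1,p_2$ are continuous, and asymptotically normal when they have bounded second derivatives (see [2] for random designs). Those arguments treat the odds-ratio simply as a smooth function of $(p_1,p_2)$. We ask how far such results can be improved when the contrast is smooth but the probabilities are rough.

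Let $\Sigma(\alpha,L)$ consist of the functions on $[0,1]^d$ whose derivatives of orders $1,\dots,\ell$, where $\ell=\lceil\alpha\rceil-1$, are bounded by $L$, and whose derivatives of order $\ell$ are Hölder with exponent $\alpha-\ell$ and constant $L$. Fix $\beta,\gamma,L,\rho>0$ and a nondegenerate compact interval $U\subset(0,1)$. Put
$$R_n=\inf_{\hat\eta}\ \sup\ E\|\hat\eta-\eta\|_\infty,$$
where the supremum is over the pairs $(p_1,p_2)$ satisfying
$$p_2\in\Sigma(\beta,L),\qquad p_2(x)\in U,\qquad \eta\in\Sigma(\gamma,L),\qquad |\eta(x)|\le\rho. \tag{1}$$

For $0\le J\le r$ let $N_J=2r(J+1)-J^2$, so that $N_1=4r-1$ and $N_r=r^2+2r$. Define
$$\varepsilon_{n,J}=\left(\frac{\log n}{n^{\,d+2\beta JN_J}}\right)^{\frac{\gamma}{2\gamma(J+1)+d}}\quad(0\le J<r),\qquad \varepsilon_{n,r}=n^{-\beta N_r}.$$
Here $\varepsilon_{n,0}$ is the classical uniform rate [3]. Under the determinant conditions of Theorems 1 and 2, and for sufficiently small fixed $\rho$, we prove that
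$$R_n\asymp\varepsilon_{n,0}+\varepsilon_{n,1}+\dots+\varepsilon_{n,r}. \tag{2}$$
The intermediate terms come from contrasts that are small but not zero, and they disappear if $\eta$ is bounded away from zero (Theorem 4). Thus, under the same conditions, the baseline smoothness needed for the classical rate is of order $1/r^2$ away from zero, but of order $1/r$ near it. For example, when $d=1$, $\gamma=2$ and $r=2$, formula (2) gives
$$R_n\asymp\begin{cases}(\log n/n)^{2/5},&\beta\ge 2/35,\\ (\log n/n^{1+14\beta})^{2/9},&1/22\le\beta<2/35,\\ n^{-8\beta},&\beta<1/22.\end{cases}$$

It is classical that conditioning removes the baseline from the odds-ratio [4]. The baseline is also harmless for a difference of regression functions on a common grid [5], though not for random designs [6]. For unrestricted incidental parameters, the special role of the logistic link was established in [7], and approximate moment conditions for other links are studied in [8].

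The closest upper-bound methods use scores orthogonal to the nuisance parameter to higher order [9–11]. Substituting a baseline estimate into such a score leaves a power of its error $n^{-d\beta/(2\beta+d)}$, whereas (2) involves the smaller scale $n^{-\beta}$. Moreover, at $\eta=0$ the matrix inverted in [11, Theorem 1] is singular for orders above $2r$. We have found no earlier determination of the rate (2), even for $r=1$. We borrow higher-order orthogonality from [9–11] and the use of products of independent observations from [12]. The idea of hiding an alternative behind a baseline randomized at the scale of the grid comes from [13].

Below, $c,C$ denote positive constants independent of $n$ and of the pair in (1), and $n$ is sufficiently large. The first lemma is standard (cf. [14, Chapter 1]).

**Lemma 1.** *Cut the design into cubic blocks of $B^d$ points, with $B$ fixed, and discard incomplete blocks. Take one point $t$ at the same position in each block. Let $Z_t$ be independent, with $|Z_t|\le A$ and $|EZ_t-f(t)|\le\Delta$, where $f\in\Sigma(\alpha,L)$. If $h\to0$ and $nh\to\infty$, there is a linear estimate $\hat f$ such that, with probability at least $1-n^{-d}$,*
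$$\|\hat f-f\|_\infty\le C\Big(\Delta+h^\alpha+A\sqrt{\log n/(nh)^d}\Big).$$

**Proof.** Divide $[0,1]^d$ into $\lceil1/h\rceil^d$ equal cubes, and fit on each a polynomial of degree $\lceil\alpha\rceil-1$ by least squares. In rescaled coordinates, the normalized Gram matrices converge uniformly to a positive definite matrix. Each coefficient is therefore a combination of $O((nh)^d)$ variables with weights $O((nh)^{-d})$. The fit reproduces the Taylor polynomial of $f$, which gives the first two terms. Hoeffding's inequality and a union bound over the $O(n^d)$ coefficients give the third. ∎

Put
$$T(u,\eta)=F(F^{-1}(u)+\eta),\qquad s(u)=F'(F^{-1}(u)),$$
so that $p_1=T(p_2,\eta)$. Let $I_J$ be the set of indices $m=(k,i)$ with $0\le k\le J$ and $0\le i\le2r-2k$. It has $N_J+1$ elements. Define
$$P_m(u,v)=(v-u)^k u^{\lceil i/2\rceil}v^{\lfloor i/2\rfloor},\qquad g_m(u,\eta)=\eta^{-k}P_m(u,T(u,\eta)).$$
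The functions $g_m$ extend analytically to $\eta=0$, with $g_m(u,0)=u^is(u)^k$.

Let $W_J(u)$ be the Wronskian of the functions $u^is(u)^k$, $(k,i)\in I_J$, whose rows are the derivatives of orders $0,\dots,N_J$. Let $D_J(u)$ be the same determinant with its last row replaced by $\big(k\,u^is(u)^k\big)_{(k,i)\in I_J}$.

**Lemma 2.** *The probability of each value of $Y(t)$ is a fixed linear combination of the numbers $P_m(p_2(t),p_1(t))$, $m\in I_r$. Conversely, there are statistics $\pi_m$ with $E\pi_m(Y(t))=P_m(p_2(t),p_1(t))$.*

**Proof.** These probabilities form the Bernstein basis of the polynomials of degree at most $r$ in each of two variables. The $(r+1)^2$ polynomials $P_m$ belong to this space, so it suffices to prove that they are independent. In a nontrivial relation among them, take the least $k$ that occurs, divide by $(v-u)^k$ and set $v=u$. This gives a nontrivial relation among the powers of $u$, which is impossible. ∎

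**Theorem 1.** *For every link, $R_n\ge c\,\varepsilon_{n,0}$. If $1\le J\le r$ and $W_J\not\equiv0$, then also $R_n\ge c\,\varepsilon_{n,J}$.*

**Proof.** We begin with a construction at a single design point, for $J\ge1$. By analyticity, $W_J(u_0)\ne0$ at some interior point $u_0$ of $U$. Put $N=N_J$ and $\delta=c_0n^{-\beta}$, with $c_0$ small. Let $\mu$ be the uniform distribution on the nodes $u_l=u_0+l\delta$, $0\le l\le N$.

Consider the matrix of divided differences
$$\big(g_m(\cdot,\eta)[u_0,\dots,u_j]\big)_{m\in I_J,\ 0\le j\le N}.$$
As $(\delta,\eta)\to0$, it tends to the nonsingular matrix $(\partial_u^jg_m(u_0,0)/j!)$. Its inverse is therefore uniformly bounded for $0\le\eta\le\rho_1$, with some fixed $\rho_1\in(0,1]$.

Let $0<a\le\rho_1/2$, $0\le z\le a$ and $\eta=a+z$. Define a signed measure on the nodes by
$$\xi_z(f)=\sum_{j=0}^Nb_j\,f[u_0,\dots,u_j],$$
where the $b_j$ solve
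$$\xi_z\big(g_m(\cdot,\eta)\big)=(a/\eta)^k\mu\big(g_m(\cdot,a)\big)-\mu\big(g_m(\cdot,\eta)\big),\qquad m\in I_J. \tag{3}$$
The right sides are $O(z/a)$, and hence $|b_j|\le Cz/a$. The atoms of $\xi_z$ are thus at most $Cz/(a\delta^N)$ in absolute value, and their sum is zero by (3) with $m=(0,0)$. So $\mu_z=\mu+\xi_z$ is a probability measure whenever
$$0\le z\le c_1a\delta^N, \tag{4}$$
with $c_1$ small. Note that $\mu_0=\mu$.

Let $Q_z$ be the law of the two counts when $p_2$ is drawn from $\mu_z$ and $p_1=T(p_2,a+z)$. On passing from $0$ to $z$, the mean of $P_m(p_2,p_1)$ changes by
$$\eta^k\xi_z\big(g_m(\cdot,\eta)\big)+\mu\big(\eta^kg_m(\cdot,\eta)-a^kg_m(\cdot,a)\big).$$
For $k\le J$ this is zero, by (3). For $k>J$ both terms are $O(a^{k-1}z)=O(a^Jz)$. For the first term we use here the bound on $b_j$ and the boundedness of the divided differences of $g_m$.

The probabilities of all outcomes are bounded away from zero. Lemma 2 and the bound of the Kullback divergence by the $\chi^2$ divergence therefore give
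$$\mathrm{KL}(Q_z,Q_0)\le Ca^{2J}z^2\quad(J<r),\qquad Q_z=Q_0\quad(J=r). \tag{5}$$
For $J=0$ we instead fix $p_2=u_0$, any interior point of $U$, and take $a=0$. Then $\mathrm{KL}(Q_z,Q_0)\le Cz^2$, which is (5) with the convention $a^0=1$.

Now let $\varphi$ be infinitely differentiable and supported in $(-1/2,1/2)^d$, with $0\le\varphi\le\varphi(0)=1$. For a small constant $c_2$, put
$$\varepsilon=c_2\varepsilon_{n,J},\qquad h=(\varepsilon/c_0)^{1/\gamma},\qquad a=\varepsilon/(c_1\delta^N)\ \text{ if }J\ge1.$$
If $1\le J<r$, we may assume $\varepsilon_{n,J}\ge\varepsilon_{n,0}$, since otherwise the case $J=0$ suffices. The identity
$$\varepsilon_{n,J}^{\,2+d/\gamma}\big(\varepsilon_{n,J}\,n^{\beta N_J}\big)^{2J}=n^{-d}\log n,\qquad 0\le J<r, \tag{6}$$
then shows that $\varepsilon_{n,J}\le n^{-\beta N_J}$. This inequality also holds for $J=r$. Consequently $2a\le\min(\rho,\rho_1)$ when $c_2$ is small.

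Take $K=\lfloor1/h\rfloor^d$ disjoint cubes of side $h$ in $[0,1]^d$, with centres $x_j$. Put $z_0=0$ and $z_j(x)=\varepsilon\varphi((x-x_j)/h)$. Under hypothesis $j$, let the contrast be $\eta_j=a+z_j$, and draw the values $p_2(t)$ independently from $\mu_{z_j(t)}$, as (4) permits. For $J=0$ these values all equal $u_0$. Extend them by
$$p_2(x)=u_0+\sum_t(p_2(t)-u_0)\,\varphi(n(x-t)).$$
If $c_0$ is small, every resulting pair satisfies (1).

The law of the data is $\mathbb P_j=\bigotimes_tQ_{z_j(t)}$. For $J=r$ all these laws coincide. For $J<r$ we have $nh\to\infty$, and (5) and (6) give
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le C(nh)^da^{2J}\varepsilon^2\le Cc_2^2\log n.$$
Since $\log K\ge c\log n$, this is at most $(\log K)/10$ for small $c_2$. By [14, Theorem 2.5], this divergence bound implies that every rule for choosing $j$ errs, under some hypothesis, with probability bounded away from zero. The functions $\eta_j$ are at uniform distance $\varepsilon$ from one another, so $R_n\ge c\varepsilon$. ∎

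**Theorem 2.** *Let $1\le q\le r$, and suppose that $D_1,\dots,D_q$ have no zeros on $U$. There is $\rho_0>0$ such that, for $\rho\le\rho_0$,*
$$R_n\le C\big(\varepsilon_{n,0}+\dots+\varepsilon_{n,q-1}+n^{-\beta N_q}\big).$$
*In particular, (2) holds if $q=r$ and none of $W_1,\dots,W_r$ vanishes identically.*

**Proof.** For $1\le J\le q$, consider the linear system
$$\begin{aligned}&\sum_{m\in I_J}c_m\,\partial_u^jg_m(u,\tau)=0\qquad(0\le j<N_J),\\ &\sum_{m\in I_J}c_m\,(kg_m+\tau\,\partial_\eta g_m)(u,\tau)=1.\end{aligned} \tag{7}$$
Its determinant at $\tau=0$ is $D_J(u)$. For small $\rho$ it is therefore nonsingular on $U\times[-\rho,\rho]$. This is our only use of the smallness of $\rho$. The solution $c_m^J(u,\tau)$ has bounded derivatives of every fixed order on this set.

Put
$$\delta=n^{-\beta},\qquad \varepsilon=\max(\varepsilon_{n,0},\dots,\varepsilon_{n,q-1},\delta^{N_q}),\qquad \alpha=\min(\beta,\gamma,1).$$
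Let $\omega=n^{-b}$, where $0<b<\min(\alpha/2,1/4)$ is so small that $\varepsilon\le\omega$. Then $\delta\le\omega^2$. Fix integers $M$ and $S$, independent of $n$, such that
$$\omega^{M+1-N_q}\le\delta^{N_q},\qquad\omega^{S+1}\le\varepsilon.$$

The estimate is built in $S$ stages from an initial one. Cut the design into blocks as in Lemma 1. For $B$ large enough, we can reserve the following disjoint sets at the same positions in every block: one point for the initial estimate and, for each stage, one *working point* and $M$ subcubes of $\lceil\beta\rceil^d$ points.

Both $p_1$ and $p_2$ belong to $\Sigma(\alpha,C)$. Apply Lemma 1 to each of them with $h=n^{-1/2}$, project the estimates onto the compact ranges allowed by (1), and substitute them into the contrast. After truncation we obtain $\tilde p_2$ with values in $U$ and $\hat\eta_0$ with values in $[-\rho,\rho]$ such that
$$\|\tilde p_2-p_2\|_\infty\le\omega,\qquad\|\hat\eta_0-\eta\|_\infty\le\omega \tag{8}$$
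with probability at least $1-2n^{-d}$.

We shall use the polar form $\mathcal B[H]$ of a polynomial $H$ of degree at most $M$ (see [15]). It is the unique symmetric function of $M$ variables that is affine in each and equals $H$ on the diagonal. For every $v$,
$$\mathcal B[H](x_1,\dots,x_M)=\sum_{j=0}^M\frac{H^{(j)}(v)}{j!}\binom Mj^{-1}\sigma_j(x_1-v,\dots,x_M-v), \tag{9}$$
where $\sigma_j$ is the $j$th elementary symmetric polynomial.

Let $\Delta_\nu=\max(\omega^{\nu+1},\varepsilon)$. Condition on the data used before stage $\nu$, and suppose that (8) holds and $\|\hat\eta_{\nu-1}-\eta\|_\infty\le C\Delta_{\nu-1}$. Write $\Delta=\Delta_{\nu-1}$ and $\Delta'=\Delta_\nu$, so that $\Delta\le\omega$ and $\omega\Delta\le\Delta'$.

At a working point $t$ of stage $\nu$, put $\tau=\hat\eta_{\nu-1}(t)$, $\tilde u=\tilde p_2(t)$ and $u=p_2(t)$. Let $J$ be the least index in $\{1,\dots,q\}$ with $|\tau|\delta^{N_J}\le\Delta'$, and let $J=q$ if there is none. Since $\delta^{N_q}\le\varepsilon$, we have
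$$|\tau|\delta^{N_J}\le C\Delta',\qquad\text{and}\qquad|\tau|>\Delta'\delta^{-N_{J-1}}\ \text{ if }J\ge2. \tag{10}$$

On the $l$th subcube, interpolate $Y^{(2)}/r$ by a polynomial of degree less than $\lceil\beta\rceil$ in each variable, and let $X_l$ be its value at $t$. The weights are bounded and reproduce the Taylor polynomial of $p_2$. Hence $X_1,\dots,X_M$ are bounded, and $v_l:=EX_l=u+O(\delta)$. They are independent of each other and of $Y(t)$.

Let $c_m^\circ$ be the Taylor polynomial of degree $M$ of $c_m^J(\cdot,\tau)$ at $\tilde u$. Define
$$Z_t=\tau+\sum_{m\in I_J}\mathcal B[c_m^\circ](X_1,\dots,X_M)\,\tau^{1-k}\,\pi_m(Y(t)).$$
Negative powers of $\tau$ occur only when $J\ge2$. By (10),
$$|Z_t|\le CA,\qquad A=\max_{0\le j<q}\big(\delta^{N_j}/\varepsilon\big)^j. \tag{11}$$

We claim that
$$EZ_t=\eta(t)+O(\Delta'). \tag{12}$$
Put $\bar c_m=\mathcal B[c_m^\circ](v_1,\dots,v_M)$. By independence, $EZ_t=\tau+\Psi(\eta(t))$, where
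$$\Psi(y)=\sum_{m\in I_J}\bar c_m\,\tau^{1-k}y^kg_m(u,y).$$
We expand $\Psi$ at $\tau$.

First, let $H(v)=\sum_mc_m^J(v,\tau)g_m(u,\tau)$, and let $H^\circ$ be its Taylor polynomial of degree $M$ at $\tilde u$. Then $\Psi(\tau)=\tau\,\mathcal B[H^\circ](v_1,\dots,v_M)$. The first line of (7), applied at $v$, gives $H(v)=O(|v-u|^{N_J})$. So, for $j<N_J$, we have $H^{(j)}(u)=0$ and
$$(H^\circ)^{(j)}(u)=O(\omega^{M+1-j})=O(\delta^{N_q}).$$
Apply (9) with $v=u$. Its terms with $j\ge N_J$ are $O(\delta^{N_J})$, and therefore
$$\Psi(\tau)=O(|\tau|\delta^{N_J})=O(\Delta').$$

Next, (9) with $v=\tilde u$ gives $\bar c_m=c_m^J(u,\tau)+O(\omega)$. The second line of (7) then yields $\Psi'(\tau)=1+O(\omega)$.

Finally, consider $\Psi''$ between $\tau$ and $\eta(t)$. If $J=1$, it is bounded, and the Taylor remainder is $O(\Delta^2)=O(\omega\Delta)$. If $J\ge2$, then (10) gives $|\tau|\ge\Delta'/\delta\ge\Delta/\omega$. Thus $|y|\le2|\tau|$ and $\Psi''(y)=O(1/|\tau|)$ on this interval, and the remainder is $O(\Delta^2/|\tau|)=O(\omega\Delta)$. These three estimates prove (12).

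The variables $Z_t$ from different blocks are conditionally independent. Take $h=\varepsilon^{1/\gamma}$. Then $nh\to\infty$, and the inequalities $\varepsilon\ge\varepsilon_{n,j}$, $j<q$, say precisely that
$$A^2\log n/(nh)^d\le\varepsilon^2.$$
Lemma 1, together with (11) and (12), gives an estimate $\hat\eta_\nu$, which we truncate to $[-\rho,\rho]$. It satisfies $\|\hat\eta_\nu-\eta\|_\infty\le C\Delta_\nu$ with conditional probability at least $1-n^{-d}$.

After the fixed number $S$ of stages, the error is at most $C\varepsilon$ outside an event of probability $O(n^{-d})$. On that event it is at most $2\rho$. Since $n^{-d}\le\varepsilon$, the assertion follows. ∎

For one trial per group at each point, as in [1], no determinant condition or restriction on $\rho$ is needed.

**Theorem 3.** *Let $r=1$, and let $U$ and $\rho$ be arbitrary. If $F$ is logistic, up to location and scale, then $R_n\asymp\varepsilon_{n,0}$ for every $\beta>0$. For every other link,*
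$$R_n\asymp\left(\frac{\log n}{n^d}\right)^{\gamma/(2\gamma+d)}+n^{-3\beta}.$$

**Proof.** We first show that (7) is always nonsingular. At $\tau=0$ its determinant is $D_1=2s>0$. For $\tau\ne0$, a solution of the homogeneous system gives a polynomial $G=\sum_m c_m\tau^{1-k}P_m$, affine in each variable. The function $G(\cdot,T(\cdot,\tau))$ has a zero of order at least three at $u$. Since $\partial_\eta T>0$, the last equation says that the derivative of $G$ in its second variable vanishes at $(u,v)$, where $v=T(u,\tau)$.

Thus $G$ and its gradient vanish at $(u,v)$, so $G(x,y)$ is a multiple of $(x-u)(y-v)$. As $\partial_uT>0$, this product has a zero of order exactly two along the curve. Hence $G=0$, and the bound of Theorem 2 holds for all $U$ and $\rho$.

Now $W_1=2s'''$. If it vanishes identically, then $s$ is a polynomial of degree at most two. The primitive $F^{-1}$ of $1/s$ is unbounded at both $0$ and $1$, so $s$ is a multiple of $u(1-u)$ and $F$ is logistic. For every other link, Theorem 1 gives the matching lower bound.

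For the logistic link, $v=T(u,\tau)$ satisfies $v(1-u)=e^\tau u(1-v)$, after rescaling $\tau$. The four functions $g_m(\cdot,\tau)$ are therefore linearly dependent; at $\tau=0$ this holds because $s$ is quadratic. Their dependence relation spans the one-dimensional solution space of the first line of (7). Hence $H\equiv0$ and $\Psi(\tau)=0$ in the proof of Theorem 2, and that proof applies with $\varepsilon=\varepsilon_{n,0}$. ∎

The next theorem gives the exact baseline smoothness needed for the classical rate.

**Theorem 4.** *(a) Suppose that $s$ is not a ratio of a polynomial of degree at most $2r$ to one of degree at most $2r-2$. There is a set $\mathcal Z$ with no accumulation point in $(0,1)$ such that, if $U\cap\mathcal Z=\varnothing$ and $\rho$ is sufficiently small, then*
$$R_n=O(\varepsilon_{n,0})\quad\Longleftrightarrow\quad(4r-1)\beta\ge\frac{d\gamma}{2\gamma+d}.$$
*When this inequality fails, $R_n\ge n^c\varepsilon_{n,0}$ for every $U$ and $\rho$.*

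*(b) Suppose that $W_r\not\equiv0$, that $D_r$ has no zeros on $U$, and that $\rho$ is sufficiently small. Replace $|\eta|\le\rho$ in (1) by $\rho'\le\eta\le\rho$, with $0<\rho'<\rho$ fixed. Then the minimax risk is of order $\varepsilon_{n,0}+n^{-(r^2+2r)\beta}$.*

**Proof.** (a) The analytic functions $u^is^k$, $(k,i)\in I_1$, are linearly independent, so $W_1\not\equiv0$. If the inequality for $\beta$ fails, comparison of exponents shows that $\varepsilon_{n,1}/\varepsilon_{n,0}$ grows at least as a power of $n$, and Theorem 1 applies.

Let $\mathcal Z$ be the zero set of the Wronskian of the $4r-2$ functions
$$u^i\quad(0\le i\le2r-1),\qquad u^is(u)\quad(0\le i\le2r-3).$$
They are independent and analytic, so $\mathcal Z$ has no accumulation point in $(0,1)$.

Suppose that $D_1(u_0)=0$. Then there are polynomials $G_0,G_1$, not both zero and of degrees at most $2r$ and $2r-2$, such that $G_1(u_0)=0$ and $G_0+sG_1$ vanishes at $u_0$ to order at least $4r-1$. Both polynomials are thus divisible by $u-u_0$. Division gives a nontrivial combination of the displayed functions with a zero of order at least $4r-2$, so $u_0\in\mathcal Z$.

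Consequently, if $U\cap\mathcal Z=\varnothing$, Theorem 2 with $q=1$ gives $R_n\le C(\varepsilon_{n,0}+n^{-(4r-1)\beta})$. This proves sufficiency.

(b) Assume $\rho\le\rho_1/2$. Repeat the cases $J=0$ and $J=r$ of Theorem 1 with $a=\rho'$. Condition (4) holds for small $c_2$, and the lower bound follows. In the proof of Theorem 2, truncate to $[\rho',\rho]$, always take $J=r$, and put $\varepsilon=\max(\varepsilon_{n,0},\delta^{N_r})$. Now $Z_t$ and $\Psi''$ are bounded and $\Psi(\tau)=O(\delta^{N_r})$, so the proof applies with $A=1$. ∎

For the probit link, $s(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. For the complementary log-log link, $s(u)=-(1-u)\log(1-u)$. Neither function is algebraic, since a nonzero algebraic function is asymptotic to a multiple of a power at each endpoint. Hence $W_J\not\equiv0$ for every $J$. For both links and every $r$, the whole lower bound in (2) and Theorem 4(a) therefore apply. We do not claim the matching upper bound in (2) for these two links when $r\ge2$ and $\beta$ is below the threshold, because we have not established the conditions on $D_2,\dots,D_r$ for them.

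The full formula (2) does occur for the odds-ratio itself. Suppose that each trial tests a pooled specimen from $\kappa$ independent individuals of the same group and covariate value, and is positive when at least one of them is positive. If $p_1^*,p_2^*$ are the individual probabilities, then $p_j=1-(1-p_j^*)^\kappa$. The log odds-ratio of $p_1^*$ and $p_2^*$ is the contrast for the link
$$F_\kappa(z)=1-(1+e^z)^{-\kappa}.$$
For real $\kappa>0$ these are, up to location, the asymmetric links of [16].

**Theorem 5.** *Fix $r$. For all but finitely many $\kappa>0$, the determinants $W_J$ and $D_J$ of $F_\kappa$, $1\le J\le r$, have no zeros in $(0,1)$. For these $\kappa$, formula (2) and Theorem 4(b) hold for every $U$ and all sufficiently small $\rho$.*

**Proof.** Put $\lambda=1/\kappa$, $w=1-u$ and $y=w^\lambda$. Then $s=\kappa w(1-y)$. By column operations within each value of $k$, we may replace the functions $u^is^k$ by
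$$G=w^l(1-y)^k,\qquad0\le k\le J,\quad k\le l\le2r-k.$$
The entry in the last row of $D_J$ is $kG=-(1-y)\,\partial G/\partial y$, with $w$ and $y$ treated as independent variables. This expression is linear in $G$. For fixed $l$, the index $k$ runs from $0$ to $\min(l,2r-l,J)$. Further column operations therefore replace these functions by the monomials $w^ly^k=w^{l+k\lambda}$, with the same indices. The last row becomes $-y^{-1}(1-y)\,k\,w^{l+k\lambda}$.

Pass to derivatives in $\log w$, which is an invertible triangular operation on the derivative rows, and take the factor $w^{l+k\lambda}$ out of each column. Up to nonzero factors, $W_J$ becomes the Vandermonde determinant of the nodes $l+k\lambda$. This is a nonzero polynomial in $\lambda$. Similarly, $D_J$ becomes the polynomial $V_J(\lambda)$ given by the determinant with rows
$$\big((l+k\lambda)^j\big)_{(l,k)}\quad(0\le j<N_J),\qquad (k)_{(l,k)}.$$
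It remains to show that $V_J\not\equiv0$.

Take $\lambda=2r-1$. The nodes with a given $k$ are then the integers from $2rk$ to $2r(k+1)-2k$. Exactly two nodes coincide, namely those with $(l,k)=(2r,0)$ and $(1,1)$. The difference of their columns is $(0,\dots,0,1)^{\mathsf T}$. Expanding along it, we find that $V_J(2r-1)$ is, up to sign, the Vandermonde determinant of $N_J$ distinct numbers, which is nonzero. ∎
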